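# Nonexistence Probability of Jackknife Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** The jackknife empirical likelihood (JEL) of a U-statistic does not exist outside the convex hull of the pseudo-values, and this is the reason for its adjusted version (AJEL). We ask how often the problem occurs at the true parameter. For ordinary empirical likelihood the probability is exponentially small. For one-sample U-statistics with finite variance we show that it is $O(n^{-1/(2D)})$, where $D\ge1$ is the total order of degeneracy of the coordinates of the kernel. This requires a Jacobian condition, which every nonconstant scalar kernel satisfies. For each $D$, a fixed bounded vector kernel of degree two attains the rate along even sample sizes. For a fixed nondegenerate kernel the probability is $o(1/n)$, and no faster rate holds in general.

## 1 Introduction

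The empirical likelihood for a mean in $\mathbb R^p$ vanishes outside the convex hull of the data (Owen, 2001). The probability that the hull misses the true value therefore limits the coverage of a confidence region under any calibration, as Tsao (2004) emphasized. For independent observations with a density symmetric about the mean, Wendel (1962) showed that this probability is $2^{1-n}\sum_{k<p}\binom{n-1}{k}$. It is also exponentially small for any fixed distribution with a nonsingular covariance matrix, so the constraint is usually regarded as a small sample problem.

Jing et al. (2009) applied empirical likelihood to the jackknife pseudo-values of a U-statistic, and Peng and Tan (2018) treated vector kernels. Their Wilks theorems imply that, for nondegenerate kernels, the JEL exists at the true value with probability tending to one. Matsushita and Otsu (2021) studied its limit distribution in problems where the quadratic term is not negligible. Chen and Ning (2016) removed the convex hull constraint by adding the artificial point of Chen et al. (2008). To our knowledge, it has not been determined how often this adjustment is needed. The results for independent points do not apply, because every pseudo-value depends on the whole sample.

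In this paper we find the worst-case rate for one-sample kernels that have finite variance and satisfy a Jacobian condition. The rate is polynomial, and it becomes slower with each degenerate coordinate. Section 2 states the results and shows that, for large $n$, the usual adjustment recovers none of the lost coverage. Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Nonexistence Probability

Let $Z_1,\ldots,Z_n$ be a random sample from $F$. Let $h=(h^1,\ldots,h^p)$ be a symmetric kernel of degree $m<n$ with $\mathbb E|h|^2<\infty$ and $\theta=\mathbb Eh$. We write $Z_I=(Z_i)_{i\in I}$ and use $|\cdot|$ for the Euclidean norm of a vector or matrix. The U-statistic and its pseudo-values are
$$
U_n=\binom nm^{-1}\sum_{|I|=m}h(Z_I),\qquad \widehat V_i=nU_n-(n-1)U_{n-1}^{(-i)},
$$
where $U_{n-1}^{(-i)}$ is computed without $Z_i$. The JEL exists at $\theta$ if there are strictly positive weights with $\sum w_i(\widehat V_i-\theta)=0$. We study
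$$
\rho_n=P\big(\theta\text{ is not an interior point of the convex hull of }\widehat V_1,\ldots,\widehat V_n\big).
$$
In the lower bounds of Theorems 2 and 3, $\theta$ lies strictly outside the hull. Hence all three theorems also hold for the probability that the JEL does not exist at $\theta$.

Write the Hoeffding decomposition as
$$
h(z_1,\ldots,z_m)=\theta+\sum_{k=1}^m\sum_{|I|=k}h_k(z_I).
$$
Each $h_k$ is symmetric and canonical, meaning that it has mean zero in each argument. Given orders $r=(r_1,\ldots,r_p)\in\{1,\ldots,m\}^p$, put
$$
g_a=h^a_{r_a},\qquad d_a=r_a-1,\qquad D=d_1+\cdots+d_p .
$$
For a fixed kernel with nonconstant coordinates, we take $r_a$ to be the least $k$ with $h_k^a\ne0$. Then $D$ is the total order of degeneracy. Define
$$
J(x_1,\ldots,x_p;y_1,\ldots,y_D)=\sum_{(I_1,\ldots,I_p)}\det\big[g_a(x_j,y_{I_a})\big]_{a,j=1}^p,
$$
where the sum is over ordered partitions of $\{1,\ldots,D\}$ with $|I_a|=d_a$. The *Jacobian condition* is $\mathbb E|J|>0$, with all arguments drawn independently from $F$. For $p=1$ we have $J=g_1$, so it holds for every nonconstant kernel. For $D=0$ we have $\mathbb EJ^2=p!\det\operatorname{Cov}h_1(Z_1)$, so it is the usual nondegeneracy assumption.

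To explain the name, suppose that $g_a(z_1,\ldots,z_{r_a})=\Phi_a(\phi(z_1),\ldots,\phi(z_{r_a}))$. Here $\Phi_a$ is a symmetric multilinear form, and $\phi(Z_1)$ is a finite-dimensional vector with mean zero and identity covariance. Put $P_a(v)=\Phi_a(v,\ldots,v)$. Then $J$ is a multilinear form in the $\phi(x_j)$ and $\phi(y_l)$, symmetric in the latter. Replacing every $\phi(y_l)$ by $v$ gives a positive multiple of $\det[\nabla P_a(v)^T\phi(x_j)]$. By polarization,
$$
\mathbb E|J|>0\iff \nabla P_1(v),\ldots,\nabla P_p(v)\text{ are linearly independent for some }v. \tag{1}
$$

Our upper bound also covers nearly degenerate kernels. Let $\mathcal H_n(r,L)$ be the class of pairs $(F,h)$ such that
$$
\mathbb E|J|\ge 1/L,\qquad \|h_k^a\|_2\le L\,n^{-\max(r_a-k,\,0)/2}\quad\text{for all }a,k. \tag{2}
$$
A fixed pair satisfying the Jacobian condition belongs to this class for some $L$ and all $n$.

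**Theorem 1.** *If $D\ge1$, there is a constant $C=C(m,p,L)$ such that*
$$
\rho_n\le Cn^{-1/(2D)}\qquad\text{for all }n>m\text{ and all }(F,h)\in\mathcal H_n(r,L).
$$

**Theorem 2.** *Let $m,p,r$ be given with $D\ge1$, and let $F$ be uniform on $\{-1,1\}^p$. There are $L,c>0$ such that, for every large even $n$, some kernel $h$ with $(F,h)\in\mathcal H_n(r,L)$ has*
$$
\rho_n\ge cn^{-1/(2D)}.
$$
*If all $r_a\le2$, the same kernel works for all such $n$.*

For example, among fixed square-integrable kernels of degree two with values in $\mathbb R^p$ that satisfy the Jacobian condition, the slowest rate is exactly $n^{-1/(2p)}$.

The exponent arises as follows. After scaling, the centered pseudo-values have size one and their average has size $n^{-1/2}$. If they all lie on one side of a hyperplane through the origin, most of them lie within $O(n^{-1/2})$ of it. The determinant of $p$ typical pseudo-values is then $O(n^{-1/2})$. This determinant behaves like a polynomial of degree $D$ in the other observations, and such a polynomial can be smaller than $\varepsilon$ with probability of order $\varepsilon^{1/D}$.

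The next result covers the assumptions of Jing et al. (2009) and Chen and Ning (2016) for one sample. Exponential decay fails even there, since a single outlier can move all pseudo-values to one side of $\theta$.

**Theorem 3.** *(a) Let $(F,h)$ be fixed, with $\mathbb E|h|^2<\infty$ and $\operatorname{Cov}h_1(Z_1)$ nonsingular. Then $\rho_n=o(1/n)$. If $h$ is bounded, $\rho_n$ is exponentially small.*

*(b) For every positive sequence $\varepsilon_n\to0$, there is a distribution on $\mathbb R$ with mean one and finite positive variance for which the nondegenerate kernel $h(x,y)=xy$ has $\rho_n\ge\varepsilon_n/n$ for infinitely many $n$.*

Finally we consider the adjustment. Put $G_i=\widehat V_i-\theta$ for $i\le n$ and $G_{n+1}=-a_n(U_n-\theta)$. This is the centered artificial point used by Chen et al. (2008) and in the Appendix of Chen and Ning (2016). The AJEL ratio is
$$
R^*(\theta)=\max\Big\{\prod_{i=1}^{n+1}(n+1)w_i:\ w_i\ge0,\ \sum_{i=1}^{n+1} w_i=1,\ \sum_{i=1}^{n+1} w_iG_i=0\Big\}.
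$$

**Proposition 1.** *Let $0<a_n<n$. On every sample for which the JEL does not exist at $\theta$,*
$$
-2\ln R^*(\theta)\ge2\ln\frac{(n+a_n)^2}{4na_n}.
$$

If $a_n=o(n)$, the right side tends to infinity. An AJEL region with a fixed critical value then misses $\theta$ on all these samples once $n$ is large. For $p=1$, $a_n=(\ln n)/2$ and the 95% chi-square critical value, this holds for every $n\ge50$.

## 3 Examples

For $m=2$ the pseudo-values satisfy
$$
(n-2)\widehat V_i=2\sum_{j\ne i}h(Z_i,Z_j)-nU_n. \tag{3}
$$

**Example 1** (Variance of a Fair Coin). Let $Z_i=\pm1$ with equal probability and $h(x,y)=(x-y)^2/2=1-xy$, so that $\theta=1$ and $D=1$. If $\sum Z_i=0$, all pseudo-values equal $n/(n-1)$. Together with Theorem 1, this shows that $\rho_n$ has exact order $n^{-1/2}$ along even $n$.

**Example 2** (Products of Means). Let $Z_i=(X_i,Y_i)$ consist of two independent fair signs. The parameter $\theta=((\mathbb EX)^2,\mathbb EX\,\mathbb EY)=0$ has the kernel $(xx',(xy'+x'y)/2)$. Here $D=2$, and the Jacobian condition holds by (1).

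Put $S=\sum X_i$ and $T=\sum Y_i$, and fix a small $\varepsilon>0$. On the event
$$
\varepsilon\le |T|/\sqrt n\le1/\varepsilon,\qquad 2S^2\le(1-\varepsilon)|T|,
$$
formula (3) gives, uniformly in $i$,
$$
(n-2)\Big(\widehat V_i^1-\frac{2S}{T}\widehat V_i^2\Big)=-1-\frac{2S^2}{T}Y_i+o(1)<0 .
$$
The variables $S$ and $T$ are independent, and $P(|S|\le s)\sim2s/\sqrt{2\pi n}$ for $s$ of order $n^{1/4}$. Letting $\varepsilon\to0$, we obtain, with $\xi$ standard normal,
$$
\liminf_{n\to\infty}n^{1/4}\rho_n\ge\pi^{-1/2}\,\mathbb E|\xi|^{1/2}\approx0.46 .
$$
The quantity $0.46\,n^{-1/4}$ is still 4.6% at $n=10{,}000$.

**Example 3** (Failure of the Jacobian Condition). Let $Z_i$ be fair signs and $h(x,y)=(x+y,xy)$. The covariance matrix of $h$ is nonsingular, but $J=0$. There are at most two distinct pseudo-values in the plane, so $\rho_n=1$ for every $n$. Thus the Jacobian condition cannot be dropped from Theorem 1.

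## 4 Discussion

For ordinary empirical likelihood in fixed dimension, the convex hull constraint becomes irrelevant exponentially fast. For the JEL this remains true for bounded nondegenerate kernels, but either heavy tails or degeneracy can make the decay polynomial. The adjustment makes the statistic finite on the exceptional samples, but by Proposition 1 it does not restore coverage on them when $n/a_n$ is large.

Our rates are worst-case rates, and particular kernels may do much better. When some $r_a\ge3$, the kernel in Theorem 2 depends on $n$, and we have not determined the best exponent for fixed kernels with those orders. Two-sample U-statistics are not treated here.

## Appendix

### A.1 A small-ball inequality

We use Theorem 1.2 of Grebennikov (2026), who credits the argument to GPT-6 Pro.

> If a multilinear polynomial $f$ of degree $D$ in independent fair signs has $s$ monomials of degree $D$ on pairwise disjoint sets of variables, each with coefficient at least $\gamma>0$ in absolute value, then $P(|f|\le\gamma)\le C_Ds^{-1/2}$.

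Only Theorem 1 depends on this result. The earlier bound of Meka et al. (2016) would give that theorem with an extra factor $n^{o(1)}$.

The next lemma is a U-statistic analogue of the inequality of Carbery and Wright (2001). Attaching one sign to a block of variables is a device from the study of noise sensitivity (O'Donnell, 2014, Section 5.5). Our later application of the lemma to a determinant parallels the treatment of the Malliavin matrix by Nourdin et al. (2013).

**Lemma 1.** *Let $f$ be a symmetric canonical kernel of degree $D\ge1$ with $\|f\|_1\ge\delta>0$ and $\|f\|_2\le1/\delta$. Let*
$$
S=\nu^{-D/2}\sum_{I\subset\{1,\ldots,\nu\},\ |I|=D}f(Z_I)+S',
$$
*where $S'$ is a finite sum of measurable functions, each depending on fewer than $D$ observations. Then, for all $\varepsilon\ge0$,*
$$
P(|S|\le\varepsilon)\le C(D,\delta)\,(\varepsilon^{1/D}+\nu^{-1/2}).
$$

*Proof.* Let $1\le b\le\nu/D$ be an integer and $s=\lfloor\nu/(Db)\rfloor$. Choose $sD$ disjoint blocks of $b$ indices and arrange them in $s$ groups of $D$ blocks. Generate the sample from two independent samples $Z^+,Z^-$ and independent fair signs $\sigma_B$, by using $Z^{\sigma_B}$ on block $B$ and $Z^+$ outside the blocks.

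Given $Z^\pm$, the statistic $\nu^{D/2}S$ is a multilinear polynomial of degree at most $D$ in the signs. For a group $(B_1,\ldots,B_D)$, the coefficient of $\sigma_{B_1}\cdots\sigma_{B_D}$ is
$$
A=2^{-D}\sum_{\mathbf i\in B_1\times\cdots\times B_D}w_{\mathbf i},\qquad
w_{\mathbf i}=\sum_{\tau\in\{\pm1\}^D}\tau_1\cdots\tau_D\,f(Z_{i_1}^{\tau_1},\ldots,Z_{i_D}^{\tau_D}).
$$
Orthogonality gives $\|A\|_2\le b^{D/2}/\delta$. Also $\mathbb E(w_{\mathbf i}\mid Z^+)=f(Z^+_{\mathbf i})$, so $\mathbb E|w_{\mathbf i}|\ge\delta$.

Exchanging $Z_i^+$ and $Z_i^-$ changes the sign of each $w_{\mathbf i}$ that involves $i$. Hence $A$ has the same law as $2^{-D}\sum\eta_{i_1}\cdots\eta_{i_D}w_{\mathbf i}$, with new independent fair signs $\eta_i$. A polynomial $g$ of degree $D$ in fair signs satisfies Bonami's inequality $\|g\|_4\le3^{D/2}\|g\|_2$ (O'Donnell, 2014, Chapter 9), and hence $\|g\|_1\ge3^{-D}\|g\|_2$ by Hölder's inequality. Therefore
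$$
\mathbb E|A|\ge6^{-D}\,\mathbb E\Big(\sum w_{\mathbf i}^2\Big)^{1/2}\ge6^{-D}b^{-D/2}\sum\mathbb E|w_{\mathbf i}|\ge6^{-D}\delta\, b^{D/2}.
$$

By the Paley–Zygmund inequality, $P(|A|\ge c_1b^{D/2})\ge c_2$, where $c_1,c_2>0$ depend only on $D$ and $\delta$. Coefficients of different groups are independent. By Chebyshev's inequality, at least $c_2s/2$ of them are this large, except with probability $C/s$. The quoted theorem, applied conditionally on $Z^\pm$, now gives
$$
P\big(|S|\le c_1(b/\nu)^{D/2}\big)\le C(b/\nu)^{1/2}.
$$
This bound is trivial when $b>\nu/D$. Taking $b=1+\lfloor\nu(\varepsilon/c_1)^{2/D}\rfloor$ completes the proof. ∎

### A.2 Proof of Theorem 1

We may assume that $\theta=0$ and that $n$ is large. Constants depend only on $m,p,L$. Steps 1 and 2 also apply when $D=0$.

*Step 1: expansion.* The Hoeffding decomposition gives
$$
\widehat V_i=\sum_{k=1}^m\binom mk\Bigg\{\frac{k}{\binom{n-1}{k-1}}\sum_{|I|=k,\ i\in I}h_k(Z_I)-\frac{k-1}{\binom{n-1}{k}}\sum_{|I|=k,\ i\notin I}h_k(Z_I)\Bigg\}. \tag{4}
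$$
Multiply coordinate $a$ by the positive constant, of order $n^{d_a/2}$, that makes the coefficient of $g_a(Z_I)$ equal to $n^{-d_a/2}$ when $i\in I$. Call the resulting vectors $W_i$. Their average $\overline W$ is the rescaled $U_n$. The scaling does not change the event defining $\rho_n$.

Put $\beta_{ak}=n^{(r_a-k)/2}\|h_k^a\|_2$. By (2), $\beta_{ak}\le L$ for all $k$, and $\beta_{ak}\le Ln^{-1/2}$ for $k>r_a$. For $j\le p$, orthogonality shows the following.

- The terms of order $k$ in $W_j^a$ with $I\cap\{1,\ldots,p\}=\{j\}$ have a sum of $L^2$ norm at most $C\beta_{ak}$.
- The other terms of order $k$ in $W_j^a$ have a sum of norm at most $Cn^{-1/2}\beta_{ak}$. The same bound holds for the terms of order $k$ in $\overline W^a$.

Write the $p\times p$ matrix $(W_1,\ldots,W_p)$ as $M+M'$, where $M_{aj}$ consists of the terms of the first kind with $k\le r_a$. Then the vector
$$
Q=(1,\ M,\ \sqrt n\,M',\ \sqrt n\,\overline W)
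$$
satisfies $\mathbb E|Q|^2\le C$. Each entry of $Q$ is a sum of orthogonal terms that depend on at most $m$ observations each.

Let $X=(Z_1,\ldots,Z_p)$. Each term in row $a$ of $M$ involves at most $d_a$ of $Z_{p+1},\ldots,Z_n$. Expanding the determinant by rows gives
$$
\det M=n^{-D/2}\sum_{I\subset\{p+1,\ldots,n\},\ |I|=D}J(X;Z_I)+S', \tag{5}
$$
where each term of $S'$ involves fewer than $D$ of these observations. If $d_a=0$, then $M_{aj}=g_a(Z_j)$.

*Step 2: reduction to a singular value.* Each product in the definition of $J$ has factors with disjoint arguments. Hence $\|J\|_2\le C$, and $J(x;\cdot)$ is symmetric and canonical for almost every $x$. Since $\mathbb E|J|\ge1/L$, the Paley–Zygmund and Markov inequalities give constants $\gamma,\delta>0$ and a set $\mathcal G$ with $P(X\in\mathcal G)\ge\gamma$ on which
$$
\|J(x;\cdot)\|_1\ge\delta,\qquad\|J(x;\cdot)\|_2\le1/\delta,\qquad|g_a(x_j)|\le1/\delta\ \text{ whenever }d_a=0 .
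$$

Form $\ell=\lfloor n/p\rfloor$ disjoint $p$-tuples of observations. Except with probability $e^{-cn}$, at least $\gamma\ell/2$ of them lie in $\mathcal G$. If zero is not interior to the hull, there is a unit vector $u$ with $u^TW_i\ge0$ for all $i$, and so
$$
\sum_{i=1}^n|u^TW_i|=n\,u^T\overline W\le n|\overline W| .
$$
With $K=8p/\gamma$, the sum of $|u^TW_i|$ over a tuple exceeds $K|\overline W|$ for at most $n/K\le\gamma\ell/4$ tuples. Thus at least $\gamma\ell/4$ tuples lie in $\mathcal G$ and have a matrix of scaled pseudo-values whose least singular value $s_{\min}$ is at most $K|\overline W|$.

This property no longer refers to $u$. Markov's inequality for the number of such tuples, together with exchangeability, gives
$$
\rho_n\le e^{-cn}+\frac4\gamma\,P\big(X\in\mathcal G,\ s_{\min}(M)\le K|\overline W|+|M'|\big). \tag{6}
$$

*Step 3: the determinant.* Choose a unit vector $v$ with $|v^TM|=s_{\min}(M)$ and an index $a$ with $|v_a|\ge p^{-1/2}$. Replacing row $a$ by $v^TM$ multiplies the determinant by $v_a$. When $X\in\mathcal G$, the rows $b$ with $d_b=0$ are bounded. There are at most $D$ other rows, each of norm at most $|Q|$, and $|Q|\ge1$. By Hadamard's inequality, the event in (6) implies
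$$
|\det M|\le C\,s_{\min}(M)\,|Q|^D\le C'n^{-1/2}|Q|^{D+1}. \tag{7}
$$

The two sides of (7) are dependent. To separate them, split $\{p+1,\ldots,n\}$ into sets $T_0,\ldots,T_m$ of nearly equal size. Each term of $Q$ misses at least one of these sets, and we assign it to the first one it misses. This gives $Q=\sum_tQ_t$, where $Q_t$ does not depend on $Z_{T_t}$. By orthogonality, $\mathbb E|Q_t|^2\le C$. On (7), for some $t$,
$$
|\det M|\le Cn^{-1/2}|Q_t|^{D+1}. \tag{8}
$$

Fix $t$ and condition on all observations outside $T_t$, with $X\in\mathcal G$. The right side of (8) is then constant. By (5), Lemma 1 applies to $(n/\nu)^{D/2}\det M$, with $\nu=|T_t|$ and $f=J(X;\cdot)$. The conditional probability of (8) is therefore at most
$$
C\big(n^{-1/(2D)}|Q_t|^{1+1/D}+n^{-1/2}\big).
$$
Since $1+1/D\le2$, its expectation is at most $Cn^{-1/(2D)}$. Summing over $t$ and using (6) proves the theorem. ∎

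### A.3 Proof of Theorem 2

Order the coordinates so that $r_1\ge\cdots\ge r_p$, and let $q$ be the number of $r_a$ exceeding one. Write $Z_i=(X_i^1,\ldots,X_i^p)$ and
$$
z_a=n^{-1/2}\sum_iX_i^a,\qquad \zeta_a=n^{-1/2}\sum_iX_i^1X_i^a\quad(\text{the latter for }a\ge2).
$$

*Step 1: building blocks.* With sums over ordered tuples of distinct indices, define $e_0=1$ and, for $a\ge2$,
$$
e_k=n^{-k/2}\sum X_{i_1}^1\cdots X_{i_k}^1,\qquad e_{k,a}=n^{-(k+1)/2}\sum X_{i_0}^aX_{i_1}^1\cdots X_{i_k}^1 .
$$
A superscript $(i)$ will mean that the terms involving index $i$ are omitted. Since $(X_i^1)^2=1$,
$$
\begin{aligned}
e_{k+1}&=z_1e_k-k\{1-(k-1)/n\}e_{k-1},\\
e_k-e_k^{(i)}&=kn^{-1/2}X_i^1e_{k-1}^{(i)},\\
e_{k,a}-e_{k,a}^{(i)}&=n^{-1/2}\big(X_i^ae_k^{(i)}+kX_i^1e_{k-1,a}^{(i)}\big).
\end{aligned}
$$

The following estimates are uniform in $i$ when $z_1,z_a,\zeta_a$ stay bounded. Let $H_k$ be the monic Hermite polynomials for the standard normal law, evaluated at $z_1$. The first two identities give, by induction,
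$$
e_k=H_k+O(n^{-1}),\qquad e_k^{(i)}=H_k-n^{-1/2}X_i^1H_k'+O(n^{-1}).
$$
Hence $e_{k,a}=n^{-1/2}\sum_iX_i^ae_k^{(i)}=z_aH_k+O(n^{-1/2})$. By the third identity, the same expansion holds for $e_{k,a}^{(i)}$.

A symmetric sum $T$ over $k$-tuples of distinct indices is a U-statistic with pseudo-values
$$
\widehat V_i(T)=n(T-T^{(i)})-\frac{n(k-1)}{n-k}T^{(i)} .
$$
For a fixed polynomial $f=\sum c_kH_k$, put $[f]=\sum c_ke_k$ and $[f]_a=\sum c_ke_{k,a}$. Using $H_k'=kH_{k-1}$ and $H_k''=z_1H_k'-kH_k$, we obtain
$$
\begin{aligned}
\widehat V_i([f])&=f(z_1)+(\sqrt nX_i^1-z_1)f'(z_1)+O(n^{-1/2}),\\
\widehat V_i([f]_a)&=\sqrt n\,\{X_i^af(z_1)+X_i^1z_af'(z_1)\}+O(1).
\end{aligned}\tag{9}
$$
Likewise, the U-statistic $z_a^2-1=n^{-1}\sum_{i\ne j}X_i^aX_j^a$ has pseudo-values $2\sqrt n\,z_aX_i^a+O(1)$.

*Step 2: the kernel.* Let $\tau=0$ if $r_1$ is even and $\tau=1$ if $r_1$ is odd, and put $f_k(x)=(x-\tau)^k$. Define
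$$
\begin{aligned}
T^1&=[f_{r_1}],\\
T^2&=[f_{d_2}]_2+\mathbf 1\{d_2\ge2\}\,z_1&&\text{if }q\ge2,\\
T^a&=[f_{d_a}]_a+z_{a-1}^2-1&&\text{for }3\le a\le q,\\
T^a&=z_a&&\text{for }a>q .
\end{aligned}
$$
With $\xi$ standard normal, $\mu=\mathbb ET^1=\mathbb E(\xi-\tau)^{r_1}\ne0$. The other means are zero.

Each $T^a-\mathbb ET^a$ has the form $\sum_{k\le r_a}n^{-k/2}\sum_{|I|=k}\psi_k^a(Z_I)$, where the $\psi_k^a$ are canonical and do not depend on $n$. Multiply it by $n^{r_a/2}\binom m{r_a}/\binom n{r_a}$. The result is a U-statistic of degree $m$ with $g_a=\psi_{r_a}^a$, with $\|h_k^a\|_2=O(n^{-(r_a-k)/2})$ for $k<r_a$, and with no higher components.

Up to positive factors, the polynomials in (1) are $v_1^{r_1}$ for $a=1$, $v_1^{d_a}v_a+\mathbf 1\{a\ge3,\,d_a=1\}v_{a-1}^2$ for $2\le a\le q$, and $v_a$ for $a>q$. Their Jacobian matrix is triangular and is nonsingular when $v_1\ne0$. Thus (2) holds with a fixed $L$. If all $r_a\le2$, then $\tau=0$ and only the components of order $r_a$ occur, so the kernel does not depend on $n$.

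*Step 3: a separating hyperplane.* Put $t=z_1-\tau$, and fix $\eta>0$ with $2r_1\eta^D<|\mu|/2$. Consider the event
$$
|t|\le\eta n^{-1/(2D)},\qquad 1\le z_a\le2,\quad|\zeta_a|\le4\quad(2\le a\le q). \tag{10}
$$
By the local limit theorem for the binomial distribution, the first condition has probability at least $cn^{-1/(2D)}$. For $D=1$ this uses $\tau=0$ and that $n$ is even. Given the $X_i^1$, the conditions for different $a$ are independent. For large $n$, each has probability at least $P(1\le z_a\le2)-1/16\ge1/20$. Hence (10) has probability at least $c'n^{-1/(2D)}$.

On this event, (9) gives
$$
\begin{aligned}
\widehat V_i(T^1)&=\sqrt n\,r_1t^{d_1}X_i^1+o(1),\\
\widehat V_i(T^a)&=\sqrt n\,\big\{t^{d_a}X_i^a+\mathbf 1\{a\ge3\}\,2z_{a-1}X_i^{a-1}+b_aX_i^1\big\}+O(1)\qquad(2\le a\le q).
\end{aligned}
$$
The $b_a$ are bounded and do not depend on $i$. Moreover, $b_2=z_2$ if $d_2=1$, and $b_2=1+o(1)$ otherwise.

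If $q=1$, the first line shows that all $\widehat V_i(T^1)-\mu$ have the sign of $-\mu$ for large $n$. If $q\ge2$, put $u_2=1$ and $u_{a+1}=-u_at^{d_a}/(2z_a)$. The terms in $X_i^2,\ldots,X_i^{q-1}$ then cancel, leaving
$$
\sum_{a=2}^qu_a\widehat V_i(T^a)=\sqrt n\,\big(bX_i^1+u_qt^{d_q}X_i^q\big)+O(1),
$$
where $b=b_2+o(1)\ge1/2$ and $|u_qt^{d_q}|\le|t|^{D-d_1}$. Consequently, for all $i$ and large $n$,
$$
\Big|\widehat V_i(T^1)-\frac{r_1t^{d_1}}b\sum_{a=2}^qu_a\widehat V_i(T^a)\Big|\le2r_1\sqrt n\,|t|^D+o(1)<|\mu| .
$$
The same linear functional takes the value $\mu$ at $\mathbb E(T^1,\ldots,T^p)$. The true parameter therefore lies outside the hull on (10). Centering and rescaling the coordinates preserve this conclusion. ∎

### A.4 Proof of Theorem 3

(a) Apply (6) with all $r_a=1$. Then $M=(h_1(Z_1),\ldots,h_1(Z_p))$. On $\mathcal G$ this matrix has bounded entries and $|\det M|\ge\delta$, so $s_{\min}(M)\ge c$. It follows that
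$$
\rho_n\le e^{-cn}+C\,P(|\Delta(h)|\ge c'),\qquad\Delta(h)=\big(U_n-\theta,\ \widehat V_1-\theta-mh_1(Z_1)\big).
$$
The map $\Delta$ is linear in the kernel. By (4), $\mathbb E|\Delta(f)|^2\le C\|f\|_2^2/n$ for every square-integrable kernel $f$.

We also have $\widehat V_1=m\overline h-(m-1)U_{n-1}^{(-1)}$, where $\overline h$ is the average of $h(Z_I)$ over the sets $I$ containing 1. Given $Z_1$, both averages are U-statistics, with means $\theta+h_1(Z_1)$ and $\theta$. By the inequality of Hoeffding (1963), $P(|\Delta(f)|\ge c'/2)$ is therefore exponentially small for every bounded kernel $f$. This proves the assertion for bounded $h$.

In general, split $h=h\mathbf 1\{|h|\le B\}+h\mathbf 1\{|h|>B\}$ and apply Chebyshev's inequality to the second part. Then
$$
\limsup_{n\to\infty}n\rho_n\le C\,\mathbb E\big(|h|^2\mathbf 1\{|h|>B\}\big),
$$
with $C$ independent of $B$. Letting $B\to\infty$ proves (a).

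(b) We choose rapidly increasing integers $n_j$ by induction. Put $y_0=w_0=1$ and, for $j\ge1$,
$$
y_j=n_j-\sqrt{n_j}+1,\qquad w_j=2^{-j}n_j^{-2}.
$$
Let $Z=1+Y$, where $P(Y=y_j)=P(Y=-y_j)=\kappa w_j$ and $\kappa\in[1/4,1/2]$ is the normalizing constant. Then $Z$ has mean one and finite variance. For $h(x,y)=xy$ we have $\theta=1$ and $h_1(Z)=Y$.

Write $n=n_j$, $B=1+y_{j-1}$ and $S=\sum Z_i$. Let $A_j$ be the event that one observation equals $1-y_j=\sqrt n-n$, all the others have $|Y_i|\le y_{j-1}$, and $|S|\le\sqrt n/(2B)$.

Since $P(|Y|>y_{j-1})\le n^{-2}$, the first two requirements together have probability at least $2^{-j}/(8n)$. Given them, $S-\sqrt n+1$ is a sum of $n-1$ independent centered variables whose common law depends only on $n_1,\ldots,n_{j-1}$. By the central limit theorem, the conditional probability of the third requirement tends to some $c_j>0$ as $n_j\to\infty$. Hence, if $n_j$ is large enough,
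$$
P(A_j)\ge2^{-j}c_j/(16n)\ge\varepsilon_n/n,
$$
whatever the later choices are.

By (3),
$$
(n-2)\widehat V_i=2Z_i(S-Z_i)+\frac{\sum_lZ_l^2-S^2}{n-1}.
$$
On $A_j$, the first term is negative for the outlier and at most $2B|S|\le\sqrt n$ for every other observation. The second term is at most
$$
\frac{(n-\sqrt n)^2}{n-1}+B^2\le n-2\sqrt n+2+B^2 .
$$
If we also require $\sqrt{n_j}>B^2+4$, then every $\widehat V_i$ is less than $\theta=1$ on $A_j$. ∎

### A.5 Proof of Proposition 1

If the JEL does not exist at $\theta$, zero is not in the relative interior of the convex hull of $G_1,\ldots,G_n$. So there is a vector $u$ such that $u^TG_1,\ldots,u^TG_n$ are nonnegative and not all zero. Scale $u$ so that the numbers $y_i=u^TG_i$ satisfy $\sum_{i\le n}y_i=n$. Then $y_{n+1}=-a_n$.

Let $\lambda=(n-a_n)/(2na_n)$, so that every $1+\lambda y_i$ is positive. Any feasible weights satisfy $\sum w_i(1+\lambda y_i)=1$. The inequality of arithmetic and geometric means gives
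$$
R^*(\theta)\le\prod_{i=1}^{n+1}(1+\lambda y_i)^{-1}\le\frac1{(1+\lambda n)(1-\lambda a_n)}=\frac{4na_n}{(n+a_n)^2}.\qquad∎
$$
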